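\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Square-Summable Mini-Batch Counterexamples\\ with Prescribed Accumulation Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kong disproved the convergence conjecture of Bolte and Pauwels by a mini-batch sequence that accumulates on an interval, for one stepsize schedule with $\sum_k\alpha_k^2=\infty$. We show that every nonempty compact connected semialgebraic set, padded with zero coordinates, is the accumulation set of a problem with two semialgebraic summands. This happens with probability arbitrarily close to one, for decreasing \emph{square-summable} steps. For small, slowly changing steps we find the exact threshold in these examples: the iterates accumulate on the whole set if $\sum_k\alpha_k^2\log(1/\alpha_k)=\infty$, and they converge otherwise. A second example, with two $C^r$ definable summands on $\R^3$ and additive noise, has the same threshold almost surely and needs no regularity of the steps. Hence the conjecture fails for every admissible stepsize sequence for which this series diverges.
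\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f_1,\dots,f_n:\R^d\to\R$ be locally Lipschitz definable functions with definable conservative fields $D_1,\dots,D_n$. To minimize $J:=\frac1n\sum_i f_i$, the mini-batch method of Bolte and Pauwels \cite{BP21} draws independent uniform nonempty subsets $B_k$ of $\{1,\dots,n\}$ and sets
\begin{equation}\label{eq:rec}
 w_{k+1}\in w_k-\frac{\alpha_k}{|B_k|}\sum_{i\in B_k}D_i(w_k).
\end{equation}
Call a deterministic positive sequence $\{\alpha_k\}$ \emph{admissible} if $\sum_k\alpha_k=\infty$ and $\alpha_k=o(1/\log k)$. Their theorem states that, for admissible steps and almost surely on the event that $\{w_k\}$ is bounded, all accumulation points are critical and have the same value of $J$. They conjectured that the iterates converge \cite[Remark~12]{BP21}.

Kong \cite{Kong} refuted the conjecture with two convex piecewise-affine functions on $\R$. For a particular block schedule, the iterates perform reflected random walks and accumulate on $[-1,1]$. This mechanism needs $\sum_k\alpha_k^2=\infty$, and the square-summable case is left open there.

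We strengthen Kong's theorem in two respects. The interval is replaced by an arbitrary compact connected semialgebraic set, and the divergence of $\sum_k\alpha_k^2$ is replaced by the weaker condition
\begin{equation}\label{eq:div}
 \sum_k\alpha_k^2\log(1/\alpha_k)=\infty .
\end{equation}
Compactness and connectedness are necessary, since the accumulation set of a bounded sequence with vanishing increments has both properties. Condition \eqref{eq:div} is necessary and sufficient for nonconvergence in our examples. For instance, steps of order $k^{-1/2}(\log k)^{-a}$ are square-summable when $a>1/2$, but our iterates converge only when $a>1$. We also give a smooth definable example in which nonconvergence is almost sure under \eqref{eq:div}, with no regularity assumption on the schedule.

Convergence is known for faster decay. Dereich and Kassing \cite{DK} prove it for bounded stochastic gradient sequences on smooth \L{}ojasiewicz functions, in particular for bounded noise and steps $k^{-a}$ with $2/3<a\le1$. For the deterministic subgradient method on semialgebraic functions, steps of order $1/k$ suffice \cite{LS,CS}, although Whitney stratifiability and a \L{}ojasiewicz inequality alone do not \cite{RZ}. The recent semialgebraic examples in \cite{Li,LiHu} concern convergence to a nonminimizing point.

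Several ingredients have precedents. Noise-induced motion along nondegenerate manifolds of minimizers, at speed $\alpha^2$ per step, is analyzed in \cite{Katz,LWA} by means of a first integral of the gradient flow. We use an approximate version of this device in Section~\ref{sec:smooth}. Damian, Ma and Lee \cite[Appendix~F.2]{DML} exhibit numerically a case where such motion cycles. Variable exponents, which give our smooth example its extra logarithm, are the classical obstruction to Lipschitz stratification, due to Parusi\'nski (see \cite{NV}). Our semialgebraic example uses Landauer's observation \cite{Lan} that state-dependent noise can favor the higher of two potential wells.

\vspace*{1em}
\noindent\textit{Notation}. We write $\partial_Cf$ for the Clarke subdifferential, $\Acc(\{w_k\})$ for the set of accumulation points, and $[t]_a^b:=\min\{\max\{t,a\},b\}$. We set $\cF_k:=\sigma(B_0,\dots,B_{k-1})$ and $\ell_k:=\log(1/\alpha_k)$, with the natural logarithm. The real exponential field, which is o-minimal \cite{Wil}, is denoted by $\R_{\exp}$.

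\vspace*{1em}
\noindent\textit{Organization}. The two examples and the two theorems appear in Section~\ref{sec:construction}. They are proved in Sections~\ref{sec:proof} and~\ref{sec:smooth}, and their scope is discussed in Section~\ref{sec:discussion}.

\section{Construction and main results}\label{sec:construction}

Both examples have two summands of the form
\[
 f_1=J+H,\qquad f_2=J-H,\qquad D_i=\partial_Cf_i .
\]
Let $\xi_k=1,-1,0$ according as $B_k=\{1\},\{2\},\{1,2\}$. The $\xi_k$ are independent and uniform. Wherever $J$ and $H$ are $C^1$, the recursion \eqref{eq:rec} reads
\begin{equation}\label{eq:sgd}
 w_{k+1}=w_k-\alpha_k\bigl(\nabla J(w_k)+\xi_k\nabla H(w_k)\bigr).
\end{equation}

We begin with the semialgebraic example. Let $S\subset[-M,M]^p$, with $M\ge1$, be nonempty, compact, connected and semialgebraic. Lemma~\ref{lem:param} provides a Lipschitz semialgebraic map
\[
 \Phi:\R^{p+1}\to S\qquad\text{with}\qquad\Phi([-1,1]^{p+1})=S .
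\]
Put $N:=2p+1$ and write a point of $\R^{4p+4}$ as $w=(x,v,u,y)$, where
\[
 x\in\R^p,\qquad v=(v_0,v_{p+1},\dots,v_N)\in\R^{p+2},\qquad u\in\R^N,\qquad y\in\R .
\]
For $v_0>0$, define
\[
 z:=\|v\|,\qquad \rho:=z^4,\qquad \theta:=(v_{p+1},\dots,v_N)/v_0,\qquad X:=(x,\theta)\in\R^N .
\]
We work on the convex open set
\[
 \Omega:=\{v_0>0,\ z<1,\ \|X\|_\infty<M+3,\ \|u\|_\infty<1,\ |y|<1\},
\]
on which $1\le z/v_0\le\Gamma:=1+(p+1)(M+3)$. Let $c_1=\dots=c_p:=1/(4M+12)$. Choose $c_{p+1},\dots,c_N\in(0,1/4]$, linearly independent over $\mathbb Q$, such that
\begin{equation}\label{eq:speeds}
 \Gamma\,\Lip(\Phi)\sum_{j>p}c_j\le c_1/2 .
\end{equation}
To each index $j\in\{1,\dots,N\}$ we attach the quantities
\[
\begin{array}{c|cccc}
 & a_j & e_j & b_j & \gamma_j\\ \hline
 j\le p & c_jx_j & x_j-\Phi_j(\theta) & 0 & 1\\
 j>p & c_jzv_j & X_j & 1 & z/v_0
\end{array}
\qquad\qquad
 \sigma_j^\pm:=\Bigl[\frac{\pm e_j-b_j}{z}\Bigr]_0^1 .
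\]
Note that $|a_j|\le1/4$ on $\Omega$. The potentials are
\begin{align}
 J&:=U+\frac1N\sum_{j=1}^N\Bigl(\bigl||u_j|-2\rho\bigr|-a_j[u_j]_{-\rho}^{\rho}\Bigr),\label{eq:J}\\
 H&:=300[y]_{-10\rho}^{10\rho}-298[y]_{-\rho}^{\rho}
   +300\sum_{j=1}^N\Bigl(\sigma_j^+[u_j]_0^{3\rho}+\sigma_j^-[u_j]_{-3\rho}^0\Bigr),\label{eq:H}
\end{align}
where
\[
 U:=\begin{cases}
 4\rho+|y|,&|y|\le\rho,\\
 6\rho-|y|,&\rho\le|y|\le10\rho,\\
 -4\rho+z(|y|-10\rho),&|y|\ge10\rho .
 \end{cases}
\]
These functions are semialgebraic and locally Lipschitz on $\Omega$. Their gradients are bounded, because each $\nabla\sigma_j^\pm=O(z^{-2})$ is multiplied by a factor of size at most $3z^4$. They are therefore $L_0$-Lipschitz on $\Omega$ for some $L_0$. We extend each of them to $\R^{4p+4}$ by the formula $F(w)=\inf_{w'\in\Omega}\{F(w')+L_0\|w-w'\|\}$, which preserves both semialgebraicity and the Lipschitz bound.

The variables have the following roles. The motion of $y$ between the wells of $U$ keeps $\rho$ of order $\alpha_k\ell_k$. Each $u_j$ is a switch whose sign determines the direction in which $X_j$ moves, by about $\alpha_k\rho$ per step. The noise resets this switch when $|e_j|$ exceeds $b_j$. As a result, $\theta$ follows a billiard path in the cube and $x$ follows $\Phi(\theta)$. Since $v\to0$, the billiard itself does not appear in the accumulation set.

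\begin{theorem}\label{thm:main}
Let $S\subset\R^p$ be a nonempty compact connected semialgebraic set, and let $f_1,f_2$ be the Lipschitz semialgebraic summands given by \eqref{eq:J} and \eqref{eq:H}. For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that the positive steps satisfy
\begin{equation}\label{eq:steps}
 \sum_k\alpha_k^2\le\delta,\qquad |\alpha_{k+1}-\alpha_k|\le\alpha_k^{5/2}\quad\text{for all }k .
\end{equation}
Then, for almost every $w_0$ in the nonempty open set
\[
 W:=\{v_0>0,\ \alpha_0\ell_0<\rho<2\alpha_0\ell_0,\ \|X\|_\infty<1,\ \|u\|_\infty<\rho,\ |y|<\rho\}
\]
and every choice of directions in \eqref{eq:rec}, with probability at least $1-\varepsilon$ the iterates are bounded and
\begin{enumerate}
 \item[(i)] $\Acc(\{w_k\})=S\times\{0\}$ if \eqref{eq:div} holds;
 \item[(ii)] $\{w_k\}$ converges if \eqref{eq:div} fails.
\end{enumerate}
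\end{theorem}

For large $k_0$, case (i) applies to the decreasing, admissible, square-summable steps
\[
 \alpha_k=\frac1{\sqrt{k+k_0}\,\log(k+k_0)} .
\]

We turn to the smooth example. Fix an integer $r\ge2$. Near the horizontal unit circle $\cC\subset\R^3$, use the coordinates
\[
 w=\bigl((1+y_1)\cos\phi,\ (1+y_1)\sin\phi,\ y_2\bigr),
\]
and let $\cT:=\{\|y\|_\infty\le1/4\}$. Let $q_1,q_2$ be the trigonometric polynomials with values in $[r+1,r+2]$ given by Lemma~\ref{lem:exponents}. Take a semialgebraic $C^r$ function $\chi:\R^3\to[0,1]$ that equals $1$ on $\{\|y\|_\infty\le1/3\}$ and vanishes outside $\{\|y\|_\infty<1/2\}$. With $\eta:=\frac12\,8^{-r-1}$, define
\begin{equation}\label{eq:smooth}
 J(w):=\chi(w)\bigl(|y_1|^{q_1(\phi)}+|y_2|^{q_2(\phi)}\bigr)+1-\chi(w),
 \qquad H(w):=\eta\,\langle(1,0,1),w\rangle .
\end{equation}
Both functions are Lipschitz and $C^r$. They are definable in $\R_{\exp}$, because $\cos\phi$ and $\sin\phi$ are semialgebraic functions of $w$. The set of global minimizers of $J$ is $\cC$.

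\begin{theorem}\label{thm:smooth}
For the summands given by \eqref{eq:smooth}, there is $\bar\alpha>0$ with the following property. For every $w_0\in\cT$ and every admissible sequence with $\sup_k\alpha_k\le\bar\alpha$, the iterates stay in $\cT$ and, almost surely,
\begin{enumerate}
 \item[(i)] $\Acc(\{w_k\})=\cC=\operatorname{argmin}J$ if \eqref{eq:div} holds;
 \item[(ii)] $\{w_k\}$ converges to a point of $\cC$ if \eqref{eq:div} fails.
\end{enumerate}
\end{theorem}

Multiplying the summands by a positive constant amounts to rescaling the steps, which does not affect \eqref{eq:div}. Thus \emph{every} admissible sequence satisfying \eqref{eq:div} has an almost sure counterexample.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

After two preliminary lemmas, we show that $\rho$ remains of order $\alpha_k\ell_k$, and then we determine the motion of $X$. The values at time $k$ are written $y_k,z_k,\rho_k$ and $u_j(k),X_j(k)$, and so on. Constants in $O(\cdot)$ depend only on the construction. In the lemmas, $o(\cdot)$ is uniform as the current stepsize tends to zero. Since $\alpha_k\le\sqrt\delta$, we may assume that all steps are as small as needed.

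\begin{lemma}[Parametrization]\label{lem:param}
There is a Lipschitz semialgebraic map $\Phi:\R^{p+1}\to S$ with $\Phi([-1,1]^{p+1})=S$.
\end{lemma}

\begin{proof}
Ohmoto and Shiota \cite{OS} prove that a compact semialgebraic set has a semialgebraic triangulation whose realization map is $C^1$ on every closed simplex. A simplex of dimension at most $p$ is a Lipschitz semialgebraic image of $I:=[-1,1]^p$, by projection onto an affine copy of it inside $I$. Hence $S=h_1(I)\cup\dots\cup h_L(I)$ for some Lipschitz semialgebraic maps $h_i$.

As $S$ is connected, we can list these maps, with repetitions, so that consecutive images meet. Choose $\zeta_i,\zeta_i'\in I$ with $h_i(\zeta_i')=h_{i+1}(\zeta_{i+1})$ for $i<L$. On $[0,2]\times I$, consider
\[
 (t,\zeta)\mapsto\begin{cases}
 h_i\bigl((1-t)\zeta_i+t\zeta\bigr),&t\le1,\\
 h_i\bigl((2-t)\zeta+(t-1)\zeta_i'\bigr),&t\ge1 .
 \end{cases}
\]
This map has image $h_i(I)$ and is constant on each end face. Placing these maps end to end gives a Lipschitz surjection $[0,2L]\times I\to S$. It remains to rescale the first variable and to precompose with the projection onto the cube.
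\end{proof}

The next lemma removes all dependence on the choice of subgradients. Its argument is the one used in \cite{BP20,BHS}. Let $Z$ be a closed semialgebraic null set outside which $J$ and $H$ are $C^2$. We include in $Z$ all points of $\Omega$ at which $\Phi$ is not $C^1$ near $\theta$, or at which $U$, an absolute value or a truncation in \eqref{eq:J}--\eqref{eq:H} is at a breakpoint.

\begin{lemma}[Avoidance of breakpoints]\label{lem:null}
For almost every $w_0$, the iterates avoid $Z$ for every sequence of batches. In particular, they satisfy \eqref{eq:sgd}.
\end{lemma}

\begin{proof}
Fix $\xi\in\{-1,0,1\}$. The ordered eigenvalues of $\nabla^2(J+\xi H)$ are semialgebraic functions, so only finitely many of their level sets have positive measure. For all small $\alpha>0$, the map $w\mapsto w-\alpha\nabla(J+\xi H)(w)$, defined outside $Z$, is therefore a local diffeomorphism at almost every point. Preimages of null sets under this map are null. The claim follows by taking the union of the preimages of $Z$ over the countably many finite sequences of batches.
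\end{proof}

Fix such a point $w_0\in W$. We record the derivatives in $y$ and $u_j$ on $\Omega\setminus Z$. If $y_t>0$, then
\begin{equation}\label{eq:y}
 \frac{y_{t+1}-y_t}{\alpha_t}=\begin{cases}
 -1-2\xi_t,&y_t<\rho_t,\\
 1-300\xi_t,&\rho_t<y_t<10\rho_t,\\
 -z_t,&y_t>10\rho_t .
 \end{cases}
\end{equation}
If $u_j>0$, then
\begin{equation}\label{eq:u}
 (u_j-2\rho)\,\partial_{u_j}J\ge\frac{|u_j-2\rho|}{2N},\qquad
 |\partial_{u_j}J|\le1,\qquad
 \partial_{u_j}H=300\,\sigma_j^+\mathbf 1_{\{u_j<3\rho\}} .
\end{equation}
Negative values of $y$ or $u_j$ obey the same rules after changing the signs of that variable and of $\xi_t$, with $\sigma_j^-$ in place of $\sigma_j^+$.

Set $\lambda_k:=\rho_k/(\alpha_k\ell_k)$. We call a time $k$ \emph{regular} if $w_k\in\Omega$ and
\begin{gather}
 1/200\le\lambda_k\le3,\tag{R1}\\
 |y_k|\le10\rho_k+400\alpha_k,\qquad \|u(k)\|_\infty\le3\rho_k+400\alpha_k,\tag{R2}\\
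 \|X(k)\|_\infty\le M+2 .\tag{R3}
\end{gather}
Time $0$ is regular. In the next three lemmas, $k$ is a regular time, probabilities are conditional on $\cF_k$, and
\[
 \alpha:=\alpha_k,\qquad \ell:=\ell_k,\qquad T:=\lceil1/\alpha\rceil .
\]
By (R1), $z_k$ is of order $(\alpha\ell)^{1/4}$.

\begin{lemma}[Slow variables]\label{lem:slow}
For all batches and all $k\le t\le k+2T$, we have $w_t\in\Omega$, condition \textup{(R2)} holds at time $t$, and
\begin{equation}\label{eq:frozen}
 \alpha_t=\alpha\bigl(1+O(\alpha^{1/2})\bigr),\qquad \rho_t=\rho_k+o(\alpha),\qquad X(t)=X(k)+O(z_k).
\end{equation}
Moreover,
\begin{align}
 \log\rho_{t+1}-\log\rho_t&=-16\alpha_tz_t^2\bigl(P_t+\xi_tQ_t+O(\alpha)\bigr),\label{eq:rho}\\
 X_j(t+1)-X_j(t)&=\frac{c_j}N\,\alpha_t\gamma_j(t)\,[u_j(t)]_{-\rho_t}^{\rho_t}+\alpha_t\xi_tR_j(t)+O(\alpha_t^2).\label{eq:X}
\end{align}
Here $P_t,Q_t,R_j(t)$ are $\cF_t$-measurable, $Q_t=O(1)$, $R_j(t)=O(z_t)$, and
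\begin{equation}\label{eq:P}
 P_t\in[1,9]\ \text{ if }|y_t|<10\rho_t,\qquad P_t\in[-9,-1]\ \text{ if }|y_t|>10\rho_t .
\end{equation}
\end{lemma}

\begin{proof}
The estimate on $\alpha_t$ follows by summing the increments in \eqref{eq:steps}. For the rest we use induction on $t$. Assume that, up to time $t$, the iterates lie in $\Omega$, satisfy (R2), and have $z/z_k\in[1/2,2]$.

Let $\partial_z$ be the radial derivative in $v$, which leaves $\theta$ fixed. Define $P_t$ and $Q_t$ by $\partial_zJ=4z^3P_t$ and $\partial_zH=4z^3Q_t$ at $w_t$. The contribution of $U$ to $P_t$ is $4$ or $6$ if $|y|<10\rho$. Otherwise it is $-4+O(z+\alpha z^{-3})=-4+o(1)$, by (R2). Since $|a_j|\le1/4$ and $|\partial_za_j|\le1/(2z)$, the remaining terms of $J$ contribute at most $2+\frac14+\frac18$ in absolute value. This proves \eqref{eq:P}. Also $|\partial_z\sigma_j^\pm|\le1/z$, so $Q_t=O(1)$.

Next, $\nabla_xH=O(z^3)$ and $\nabla_vH=O(z^2)$. The gradient $\nabla_vJ=O(z^3)$ is a multiple of $v$ plus the vector whose $j$th entry is $-c_jz[u_j]_{-\rho}^\rho/N$ for $j>p$ and whose $0$th entry vanishes. Thus one step changes $v$ by $O(\alpha z^2)$. The Hessians of $\log z$ and of $v_j/v_0$ are $O(z^{-2})$, and the gradient of $v_j/v_0$ is $O(z^{-1})$ and orthogonal to $v$. Taylor's formula now gives \eqref{eq:rho}, and also \eqref{eq:X} for $j>p$. For $j\le p$, equation \eqref{eq:X} follows directly from \eqref{eq:J}.

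One step therefore changes $\rho$ by $O(\alpha z^6)$ and $X$ by $O(\alpha z)$. Summing over $O(1/\alpha)$ steps and using $z^6=o(\alpha)$ gives \eqref{eq:frozen} at time $t+1$.

Finally, the right-hand sides in (R2) change by $O(\alpha z^6+\alpha^{5/2})=o(\alpha z)$ in one step. If $|y_t|<10\rho_t$, then $y$ moves by at most $301\alpha_t$. Otherwise $|y|$ decreases by $\alpha_tz_t$. Likewise, $u_j$ moves by at most $301\alpha_t$, and $|u_j|$ decreases by $\alpha_t/N$ when it exceeds $3\rho_t$. Hence (R2) persists, and the induction hypotheses hold at time $t+1$.
\end{proof}

By \eqref{eq:P}, the position of $y$ determines the sign of the drift of $\rho$. We now show that $y$ prefers the lower wells of $U$ when $\lambda_k$ is small, and the upper well when $\lambda_k$ is large.

\begin{lemma}[Occupation of the wells]\label{lem:wells}
Suppose that either $\lambda_k\le1/100$ and $G:=\{|y|>10\rho\}$, or $\lambda_k\ge2$ and $G:=\{|y|<\rho\}$. With probability at least $1-\exp(-\alpha^{-1/3})$, only $o(T)$ times $t\in[k,k+T)$ have $w_t\notin G$.
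\end{lemma}

\begin{proof}
Put $\nu:=\alpha^{1/8}$. Take $(h,L):=(\lceil\ell\rceil,\lceil\alpha^{-1/5}\rceil)$ in the first case and $(h,L):=(\lceil\alpha^{-1/3}\rceil,\lceil\alpha^{-1/2}\rceil)$ in the second. In both cases $h/(\nu L)=o(1)$. We claim that, whenever $k\le t<k+T$ and $w_t\notin G$,
\begin{equation}\label{eq:trial}
 \Pp\bigl(w_s\in G\text{ for all }t+h\le s<t+L\mid\cF_t\bigr)\ge\nu .
\end{equation}
By symmetry we may assume $y_t>0$. We use \eqref{eq:y} and \eqref{eq:frozen} throughout.

Consider the first case. Prescribe $\xi=-1$ when $y<\rho$ and $\xi=0$ when $\rho<y<10\rho-2\alpha$. Each such step increases $y$ by $(1+o(1))\alpha$, so $y$ reaches $[10\rho-2\alpha,10\rho)$. One further step with $\xi=-1$ gives $y\ge10\rho_k+\alpha$. At most $(10+o(1))\lambda_k\ell+2\le0.11\ell$ values have been prescribed, and they occur with probability at least $3^{-0.11\ell}\ge\nu$. During the next $L$ steps, $y$ decreases by only $O(L\alpha z_k)=o(\alpha)$. This proves \eqref{eq:trial}.

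Consider the second case. If $y_t>10\rho_t$, then (R2) shows that $y$ falls below $10\rho$ within $O(1/z_k)=o(h)$ steps, whatever the batches. From then on, prescribe $\xi=1$ until $y<\rho$, and for one more step. This gives $0<y\le\rho_k-2\alpha$ before time $t+h$. At most $(9+o(1))\lambda_k\ell/299+2\le\ell/10$ values have been prescribed, and they occur with probability at least $3^{-\ell/10}\ge2\nu$.

To estimate the subsequent chance of leaving $G$, let $V_s:=2^{|y_s|/\alpha}$. If $4\alpha\le|y_s|<\rho_s$, then
\[
 \E[V_{s+1}\mid\cF_s]=\tfrac13\bigl(2^{-3}+2^{-1}+2+o(1)\bigr)V_s\le V_s .
\]
If $|y_s|<4\alpha$, then $V_{s+1}\le256$. So $V_s-256s$ is a supermartingale until the exit from $G$. By optional stopping, the probability of an exit before time $t+L$ is at most
\[
 \frac{2^{\rho_k/\alpha-2}+256L}{2^{\rho_k/\alpha-o(1)}}\le\frac12 ,
\]
where we used $2^{\rho_k/\alpha}\ge2^{2\ell}\ge1/\alpha$. This proves \eqref{eq:trial} in the second case.

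Now call $t$ \emph{bad} if $w_t\notin G$ or $t\ge k+2T$. Let $t_1$ be the first bad time from $k$ on, and let $t_{i+1}$ be the first bad time from $t_i+h$ on. Say that trial $i$ succeeds if $t_i\ge k+T$ or $t_{i+1}\ge t_i+L$. This event belongs to $\cF_{t_{i+1}}$, and by \eqref{eq:trial} it has probability at least $\nu$ given $\cF_{t_i}$.

Let $I:=\lceil4T/(\nu L)\rceil$. Binomial domination and Chernoff's bound show that at least $2T/L$ of the first $I$ trials succeed, except with probability at most
\[
 e^{-\nu I/8}\le e^{-T/(2L)}\le\exp(-\alpha^{-1/3}).
\]
In that event $t_{I+1}\ge k+T$. All bad times in $[k,k+T)$ then lie in $\bigcup_{i\le I}[t_i,t_i+h)$, and there are at most $hI=o(T)$ of them.
\end{proof}

We call the block $[k,k+T)$ \emph{successful} if (R1) holds at time $k+T$ and the block contains two runs of $\lceil\ell/10\rceil$ consecutive times, one with $\xi_t=1$ and one with $\xi_t=-1$.

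\begin{lemma}[Successful blocks]\label{lem:block}
The block $[k,k+T)$ is successful with probability at least $1-\alpha^2$.
\end{lemma}

\begin{proof}
Considering disjoint stretches of the block shows that one of the two runs is missing with probability at most $2(1-\alpha^{1/8})^{\lfloor T/\ell\rfloor}$.

Over the block, $\log(\alpha_t\ell_t)$ changes by $O(\alpha^{1/2})=o(z_k^2)$. Summing \eqref{eq:rho} therefore yields
\[
 \log\frac{\lambda_{k+T}}{\lambda_k}=-16z_k^2\Bigl(\frac1T\sum_{t=k}^{k+T-1}(P_t+\xi_tQ_t)+o(1)\Bigr).
\]
In particular, $\lambda_{k+T}/\lambda_k=1+o(1)$. This gives (R1) at time $k+T$ when $1/100<\lambda_k<2$.

By the Azuma--Hoeffding inequality, $|\sum_t\xi_tQ_t|\le T/2$ except with probability at most $2e^{-cT}$, for a constant $c>0$. On this event and the event of Lemma~\ref{lem:wells}, \eqref{eq:P} gives $\lambda_{k+T}>\lambda_k$ if $\lambda_k\le1/100$, and $\lambda_{k+T}<\lambda_k$ if $\lambda_k\ge2$. So (R1) persists in these cases too. The exceptional probabilities add up to less than $\alpha^2$ for small $\alpha$.
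\end{proof}

Let $K_0:=0$ and $K_{m+1}:=K_m+\lceil1/\alpha_{K_m}\rceil$, and call $[K_m,K_{m+1})$ block $m$. Let $\tau$ be the first time $K_{m+1}$ such that block $m$ is unsuccessful or (R3) fails at $K_{m+1}$, with $\tau=\infty$ if there is none. This is a stopping time, and every $K_m<\tau$ is regular. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:fail}
 \Pp(\text{some block starting before }\tau\text{ is unsuccessful})\le\delta .
\end{equation}

The next two lemmas describe the switches and the motion they produce.

\begin{lemma}[Switching rules]\label{lem:switch}
Let $k<\tau$ and $1\le j\le N$.
\begin{enumerate}
 \item[(a)] If $u_j(k)>0>u_j(k+1)$, then $e_j(k)>b_j$. If $u_j(k)<0<u_j(k+1)$, then $e_j(k)<-b_j$.
 \item[(b)] If $k\ge K_1$ and $|e_j(k)|>b_j+\alpha_k^{1/5}$, then $u_j(k)$ and $e_j(k)$ have opposite signs.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $u_j>0$ and $e_j\le b_j$. Then $\sigma_j^+=0$, so by \eqref{eq:u} the step moves $u_j$ in the direction of $2\rho_k$ by at most $\alpha_k<\rho_k$. Hence $u_j$ stays positive. This and the symmetric statement prove (a).

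For (b), let $k$ lie in block $m\ge1$, and assume by symmetry that $e_j(k)>0$. Write $\ell=\ell_{K_{m-1}}$. By \eqref{eq:frozen}, $e_j$ varies by $O(z_k)=o(\alpha_k^{1/5})$ on $[K_{m-1},k]$. Thus $e_j>b_j$ and $\sigma_j^+=1$ throughout this interval.

Block $m-1$ is successful, so it contains a run with $\xi_t=1$. During this run, a positive $u_j$ falls below $3\rho$ within $401N$ steps, by (R2). It then decreases by at least $299\alpha_t$ per step until it is negative. The total number of steps required is at most $401N+(9+o(1))\ell/299+1<\ell/10$. Once negative, $u_j$ remains so up to time $k$, by (a).
\end{proof}

\begin{lemma}[Effective motion]\label{lem:motion}
For $k\le\tau$, define $E_j(k)$ by
\begin{equation}\label{eq:motion}
 X_j(k)=X_j(0)+\frac{c_j}N\sum_{t<k}\gamma_j(t)\,\alpha_t\rho_t\sgn u_j(t)+E_j(k).
\end{equation}
Then $E_j(k\wedge\tau)$ converges almost surely, and $\E\sup_k|E_j(k\wedge\tau)|=O(\sqrt\delta)$.
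\end{lemma}

\begin{proof}
Let $A_t:=\bigl||u_j(t)|-2\rho_t\bigr|=\min_\pm|u_j(t)\mp2\rho_t|$. For $t<\tau$, bound $A_{t+1}$ using the sign that is optimal at time $t$, and expand the square. By \eqref{eq:u} and $\rho_{t+1}-\rho_t=o(\alpha_t)$,
\[
 \E[A_{t+1}^2\mid\cF_t]\le A_t^2-\frac{\alpha_tA_t}{2N}+O(\alpha_t^2).
\]
Since $A_0^2\le4\rho_0^2=O(\alpha_0)$, summation gives $\E\sum_{t<\tau}\alpha_tA_t=O(\sqrt\delta)$.

Now $|[u_j(t)]_{-\rho_t}^{\rho_t}-\rho_t\sgn u_j(t)|\le A_t$. By \eqref{eq:X}, the increments of $E_j$ are therefore
\[
 \alpha_t\xi_tR_j(t)+O(\alpha_tA_t+\alpha_t^2).
\]
The first terms, stopped at $\tau$, sum to a martingale with second moment $O(\delta)$. The absolute values of the other terms have a sum with expectation $O(\sqrt\delta)$. The martingale convergence theorem and Doob's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
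Consider the event on which every block starting before $\tau$ is successful, and every sequence $E_j(k\wedge\tau)$ converges and is bounded by $1/4$ in absolute value. By \eqref{eq:fail}, Lemma~\ref{lem:motion} and Markov's inequality, it has probability $1-O(\sqrt\delta)$, which is at least $1-\varepsilon$ for small $\delta$. We argue on this event.

We first show that $\tau=\infty$. Otherwise (R3) fails at $\tau$, say $X_j(\tau)>M+2$. Let $k<\tau$ be the last time with $X_j(k)\le M+1$. By \eqref{eq:frozen}, $k\ge K_1$. For $k<t<\tau$ we have $e_j(t)>b_j+1$, so $u_j(t)<0$ by Lemma~\ref{lem:switch}(b). Then \eqref{eq:motion} gives $X_j(\tau)\le X_j(k+1)+1/2<M+2$, a contradiction.

Consequently the iterates stay in $\Omega$, the ratio $\rho_k/(\alpha_k\ell_k)$ stays between two positive constants, and $(v,u,y)\to0$. In particular, \eqref{eq:div} is equivalent to $\sum_k\alpha_k\rho_k=\infty$. If this sum is finite, then $X$ converges by \eqref{eq:motion}, which proves (ii).

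Assume now that the sum is infinite. From here on, $o(1)$ refers to $k\to\infty$. We claim that
\begin{equation}\label{eq:track}
 \limsup_{k\to\infty}|e_j(k)|\le b_j\qquad\text{for all }j .
\end{equation}
Fix $\epsilon>0$, and suppose that $e_j(t)>b_j+\epsilon$ for $k\le t<k'$, with $k$ large. Then $u_j<0$ at these times, and \eqref{eq:motion} yields, uniformly in $k'$,
\[
 e_j(k')\le e_j(k)-\frac{c_j}{2N}\sum_{k\le t<k'}\alpha_t\rho_t+o(1).
\]
For $j\le p$, we have used \eqref{eq:speeds} to bound the change in $\Phi_j(\theta)$. Hence every excursion above $b_j+\epsilon$ ends. The increments of $e_j$ tend to zero, so late excursions start at height $b_j+\epsilon+o(1)$, and they rise by at most $o(1)$. The same argument applies to $-e_j$, and \eqref{eq:track} follows.

It remains to find the accumulation set of $\theta$. Define
\[
 s_k:=\frac1N\sum_{t<k}\frac{z_t}{v_0(t)}\,\alpha_t\rho_t ,
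\]
so that $s_k\to\infty$ and $s_{k+1}-s_k\to0$. For $j>p$, let $\psi_j(k)\in\R/4\mathbb Z$ equal $X_j(k)$ if $u_j(k)>0$, and $2-X_j(k)$ otherwise. Over any late interval on which $u_j$ keeps its sign, \eqref{eq:motion} shows that $\psi_j$ advances by $c_j$ times the increase in $s$, up to $o(1)$.

By Lemma~\ref{lem:switch}(a) and \eqref{eq:track}, sign changes occur alternately at $X_j=1+o(1)$ and $X_j=-1+o(1)$. Each of them changes $\psi_j$ by $o(1)$ modulo $4$. Since $c_j\le1/4$, the sequence $s$ increases by at least $1$ between two late sign changes. For every fixed $L$, we conclude that
\[
 \psi(k')=\psi(k)+(s_{k'}-s_k)(c_{p+1},\dots,c_N)+o(1)
 \quad\text{uniformly for }0\le s_{k'}-s_k\le L .
\]
By Kronecker's theorem, the ray with direction $(c_{p+1},\dots,c_N)$ is dense in $(\R/4\mathbb Z)^{p+1}$. Given $\epsilon>0$, a long enough initial segment of this ray is $\epsilon$-dense, and so are all its translates. Thus $\psi(k)$ accumulates at every point of the torus.

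By \eqref{eq:track}, $X_j(k)=\Lambda(\psi_j(k))+o(1)$ for $j>p$, where $\Lambda$ is the continuous $4$-periodic function equal to $t$ on $[-1,1]$ and to $2-t$ on $[1,3]$. Hence $\Acc(\{\theta(k)\})=[-1,1]^{p+1}$. For $j\le p$, \eqref{eq:track} says that $x(k)-\Phi(\theta(k))\to0$. Therefore $\Acc(\{x(k)\})=S$, which proves (i).
\end{proof}

\begin{remark}
The initial steps need not be small if one only asks for positive probability. Let $\{\alpha_k\}$ be square-summable, satisfy \eqref{eq:div}, and obey the second inequality in \eqref{eq:steps} for large $k$. Apply the theorem to a tail $\{\alpha_k\}_{k\ge k_0}$, and fix an initial point $\bar w$ for which its conclusion holds. For any $w'$, a maximizer $w$ of $\alpha f_1(w)-\frac12\|w-w'\|^2$ satisfies $w'\in w-\alpha\partial_Cf_1(w)$. Working backwards from $\bar w$, we obtain a point $w_0$ and directions allowed by \eqref{eq:rec} that lead to $w_{k_0}=\bar w$ when the first $k_0$ batches equal $\{1\}$. Then $\Acc(\{w_k\})=S\times\{0\}$ with probability at least $3^{-k_0}(1-\varepsilon)$.
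\end{remark}

\section{Proof of Theorem~\ref{thm:smooth}}\label{sec:smooth}

We correct the angle $\phi$ so that it is nearly conserved by the gradient flow of $J$. The second derivatives of the correction grow logarithmically near $\cC$, and this produces a drift of order $\alpha_k^2\ell_k$. The exponents are chosen so that the drift has a constant sign. Set $\mu:=1/(4r+8)$.

\begin{lemma}[Choice of exponents]\label{lem:exponents}
There are trigonometric polynomials $q_1,q_2$ with values in $[r+1,r+2]$ and a constant $\kappa>0$ such that the functions $\beta_i:=q_i'/q_i$ satisfy
\[
 t_1\beta_1(\phi)\cos^2\phi+t_2\beta_2(\phi)\ge\kappa
 \qquad\text{for all }\phi\text{ and all }t_1,t_2\in[\mu,1].
\]
\end{lemma}

\begin{proof}
Let $\epsilon\in(0,1)$ and $c:=\mu/(10r+20)$. On $[0,2\pi]$, let $q_1'$ be $1/10$ minus the tent function of integral $\pi/5$ supported on $|\phi-\pi/2|\le\epsilon$. Its primitives are periodic and oscillate by at most $\pi/5$, so one of them, $q_1$, takes values in $(r+1,r+2)$. On the support of the tent, $q_1'\ge-1/\epsilon$ and $\cos^2\phi\le\epsilon^2$. It follows that, for every $\phi$,
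\[
 t_1\beta_1\cos^2\phi\ge c\cos^2\phi-2\epsilon .
\]
Take $q_2:=r+\frac32-\frac c{16}\sin2\phi$. Where $\cos^2\phi\ge1/4$, the sum in the statement is at least $c/4-c/8-2\epsilon$. Elsewhere $q_2'\ge c/16$, and the sum is at least $c\mu/(16r+32)-2\epsilon$. Both bounds are positive for small $\epsilon$. A positive lower bound survives when $q_1$ is replaced by a trigonometric polynomial close to it in the $C^1$ norm.
\end{proof}

Lift $\phi$ to a real variable along the steps, and define
\[
 g(y):=\int_0^yt\log\frac1{|t|}\,dt,\qquad
 \Psi:=\phi+\sum_{i=1}^2\beta_i(\phi)g(y_i),\qquad Y:=y_1^2+y_2^2 .
\]
In the next lemma, $\Delta$ denotes the change in one step of \eqref{eq:sgd} with stepsize $\alpha$, and $\ell=\log(1/\alpha)$.

\begin{lemma}[One-step drift]\label{lem:drift}
There are $c_0,C>0$ such that, for all small $\alpha$, a step from any $w\in\cT$ ends in $\cT$ and satisfies
\begin{gather}
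 \E\,\Delta Y\le-\alpha J(w)+C\alpha^2,\label{eq:dY}\\
 \E\,\Delta\Psi\ge c_0\alpha^2\ell-C\bigl(\alpha J(w)+\alpha^2\bigr),\qquad
 |\E\,\Delta\Psi|\le C\bigl(\alpha^2\ell+\alpha J(w)\bigr).\label{eq:dPsi}
\end{gather}
\end{lemma}

\begin{proof}
The gradients of $\phi,y_1,y_2$ are orthogonal, with norms $(1+y_1)^{-1},1,1$. With $\omega_1:=\cos\phi$ and $\omega_2:=1$, we have
\begin{equation}\label{eq:h}
 h_i:=\Delta y_i=-\alpha\bigl(q_i|y_i|^{q_i-1}\sgn y_i+\xi\eta\omega_i\bigr)+O(\alpha^2).
\end{equation}
If $|y_i|\ge1/8$, the first term in parentheses has size at least $2\eta$, so $|y_i|$ decreases. If $|y_i|<1/8$, then $|y_i+h_i|\le1/4$. Thus $\cT$ is invariant. Inequality \eqref{eq:dY} also follows from \eqref{eq:h}.

We next bound the first-order part of $\Delta\Psi$. Let $m:=\|y\|_\infty$, so that $J\ge m^{r+2}$. The choice of $\beta_i$ and $g$ gives
\[
 \sum_i\partial_{y_i}\Psi\,\partial_{y_i}J=\sum_iq_i'|y_i|^{q_i}\log\frac1{|y_i|}=-\partial_\phi J .
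\]
Therefore
\begin{equation}\label{eq:first}
 \langle\nabla\Psi,\nabla J\rangle
 =\Bigl(\frac{\partial_\phi\Psi}{(1+y_1)^2}-1\Bigr)\partial_\phi J
 =O\Bigl(m\sum_i|y_i|^{q_i}\log\frac1{|y_i|}\Bigr)=O(J).
\end{equation}
For the last estimate, note that $m\log(1/|y_i|)$ is bounded if $|y_i|\ge m^2$. If $|y_i|<m^2$, then $|y_i|^{q_i}\log(1/|y_i|)\le|y_i|^r\le m^{2r}\le J$.

For the second-order part, $g'$ is absolutely continuous and $g''(y)=\log(1/|y|)-1$. Taylor's formula with integral remainder gives, for $h\ne0$,
\[
 g(y+h)-g(y)-g'(y)h=\frac{h^2}2\log\frac1{|y|+|h|}+O(h^2).
\]
Here we used that $\int_0^1\log\frac{|y|+|h|}{|y+th|}\,dt$ is uniformly bounded. Indeed, the integrand is nonnegative. It is at most $\log3$ if $|h|\le|y|/2$, and at most $\log3-\log|t+y/h|$ otherwise.

When $h=O(\alpha)$, replacing $|h|$ by $\alpha$ inside the logarithm costs at most $h^2|\log(\alpha/|h|)|=O(\alpha^2)$. Setting $L_i:=-\log(|y_i|+\alpha)\in[0,\ell]$, we obtain
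\[
 \Delta\Psi=\langle\nabla\Psi,\Delta w\rangle+\frac12\sum_i\beta_ih_i^2L_i+O(\alpha^2).
\]
Both $|y_i|L_i$ and $\alpha L_i$ are bounded, and $\E\xi^2=2/3$. Hence \eqref{eq:h} and \eqref{eq:first} yield
\[
 \E\,\Delta\Psi=\frac{\eta^2\alpha^2}3\bigl(L_1\beta_1\cos^2\phi+L_2\beta_2\bigr)+O(\alpha J+\alpha^2).
\]
This proves the second bound in \eqref{eq:dPsi}. If $m\le\alpha^{2\mu}$, then $L_i/\ell\in[\mu,1]$, and Lemma~\ref{lem:exponents} gives the first bound with $c_0=\eta^2\kappa/3$. If $m>\alpha^{2\mu}$, then $J\ge\alpha^{1/2}\ge\alpha\ell$, and the first bound follows from the second after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
For small $\bar\alpha$, the iterates remain in $\cT$ by Lemma~\ref{lem:drift}. The critical points of $J$ in $\cT$ are exactly the points of $\cC$. By the theorem of Bolte and Pauwels recalled in Section~\ref{sec:intro}, $Y(w_k)\to0$ almost surely. In particular, $\Psi(w_k)-\phi_k\to0$.

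Suppose that \eqref{eq:div} holds, so that $s_k:=\sum_{t<k}\alpha_t^2\ell_t\to\infty$. By \eqref{eq:dY} and \eqref{eq:dPsi}, the conditional mean of the $k$th increment of $\Psi-CY$ is at least
\[
 c_0\alpha_k^2\ell_k-(C+C^2)\alpha_k^2\ge\tfrac12c_0\alpha_k^2\ell_k ,
\]
provided that $\bar\alpha$ is small. The increments are $O(\alpha_k)$, and
\[
 \sum_k\frac{\alpha_k^2}{s_{k+1}^2}\le\sum_k\frac{s_{k+1}-s_k}{s_{k+1}^2}<\infty .
\]
By the strong law for martingales, the martingale part of $\Psi-CY$ is almost surely $o(s_k)$. Hence $\phi_k\to\infty$. Since $\phi_{k+1}-\phi_k\to0$, every point of $\cC$ is an accumulation point, and (i) follows.

Suppose that \eqref{eq:div} fails. Then $\sum_k\alpha_k^2<\infty$, and \eqref{eq:dY} gives $\E\sum_k\alpha_kJ(w_k)<\infty$. By \eqref{eq:dPsi}, the conditional means of the increments of $\Psi$ are almost surely absolutely summable. The martingale part of $\Psi$ is bounded in $L^2$. Thus $\Psi(w_k)$ converges almost surely, and so do $\phi_k$ and $w_k$.
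\end{proof}

\section{Concluding remarks}\label{sec:discussion}

With square-summable steps, the accumulated sampling noise converges, so a random walk along the critical set cannot prevent convergence. In both examples the noise acts instead across the critical set, and the potential turns it into a directed motion of order $\alpha_k^2\log(1/\alpha_k)$ per step. The convexity of Kong's example cannot be retained. For convex summands whose average has a minimizer, bounded subgradient runs with admissible square-summable steps converge by the Robbins--Siegmund argument \cite{RS}.

The two theorems complement each other. Theorem~\ref{thm:main} stays within the semialgebraic class and prescribes the accumulation set. It holds with high probability, for slowly changing steps, and it does not assert that $S\times\{0\}$ is the whole critical set. Theorem~\ref{thm:smooth} holds almost surely for all admissible schedules after rescaling, but it uses the exponential function.

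It follows that $\sum_k\alpha_k^2\log(1/\alpha_k)<\infty$ is a necessary hypothesis in any corrected form of the conjecture that restricts only the stepsizes. We have proved its sufficiency for the two constructions, and we make no such claim for arbitrary definable summands.

\begin{thebibliography}{99}

\bibitem{BHS} P.~Bianchi, W.~Hachem and S.~Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. \emph{Set-Valued Var. Anal.} 30, 2022.

\bibitem{BP20} J.~Bolte and E.~Pauwels. A mathematical model for automatic differentiation in machine learning. \emph{NeurIPS}, 2020.

\bibitem{BP21} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188, 2021.

\bibitem{CS} E.~Chzhen and S.~Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

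\bibitem{DML} A.~Damian, T.~Ma and J.~D.~Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.

\bibitem{DK} S.~Dereich and S.~Kassing. Convergence of stochastic gradient descent schemes for \L{}ojasiewicz-landscapes. arXiv:2102.09385.

\bibitem{Katz} G.~S.~Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. \emph{Ann. Probab.} 19, 1991.

\bibitem{Kong} W.~Kong. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074.

\bibitem{LS} L.~Lai and M.~Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

\bibitem{Lan} R.~Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. \emph{Phys. Rev. A} 12, 1975.

\bibitem{Li} J.~Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298.

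\bibitem{LiHu} S.~Li and J.~Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.

\bibitem{LWA} Z.~Li, T.~Wang and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

\bibitem{NV} N.~Nguyen and G.~Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49, 2016.

\bibitem{OS} T.~Ohmoto and M.~Shiota. $C^1$-triangulations of semialgebraic sets. \emph{J. Topol.} 10, 2017.

\bibitem{RZ} R.~R\'ios-Zertuche. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. \emph{Math. Oper. Res.} 47, 2022.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971.

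\bibitem{Wil} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.

\end{thebibliography}

\end{document}
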